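# Portals for Weighted Facilities and an Approximation Scheme for Every k

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted facility $c$ serves a point $p$ at cost $W(c)\|p-c\|$. Coresets for $k$ such facilities must have size exponential in $k$, and the approximation schemes built on them inherit this dependence. We give a $(1+\varepsilon)$-approximation for choosing $k$ weighted facilities of minimum total cost from a set of candidates in $\mathbb R^d$, for fixed $d$. It opens no extra facilities and runs in almost linear time for every $k$. The main tool is a random hierarchy, independent of the input, in which a constant number of facilities per cell preserves the expected cost of every point. Applications include a dynamic algorithm with subpolynomial update time, and a single-exponential scheme for placing facilities of prescribed weights, with a matching conditional lower bound. We also obtain constant-factor approximations, for both median and mean, in every metric space.

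## 1 Introduction

Two ways of compressing a problem underlie much of geometric approximation. The coresets of Agarwal, Har-Peled and Varadarajan [1] compress the input points. The portals of Arora [2] compress the interaction between a region and its surroundings.

The $k$-median problem in $\mathbb R^d$ illustrates both. Coresets give linear-time approximation schemes for small $k$ [14]. Portals give polynomial, and even near-linear, schemes when $k$ is part of the input [3, 18, 5].

**Weighted facilities.** Let $P$ be a multiset of $n\ge2$ points, and let $C$ be a set of facilities with positive weights $W(c)$. Define

$$\nu_C(p)=\min_{c\in C}W(c)\|p-c\|,\qquad \nu_C(P)=\sum_{p\in P}\nu_C(p),\qquad \mu_C(P)=\sum_{p\in P}\nu_C(p)^2 .$$

A weight is a price per unit distance, so *lighter* facilities are better.

Feldman, Fiat and Sharir [9] constructed coresets for these costs when $P$ lies on a line, and used them to fit lines and flats. Feldman and Schulman [10] removed the restriction to a line. However, Har-Peled [12] showed that such coresets need $2^{\Omega(k)}$ points, even on a line. Once $k$ is of order $\log n$ they may give no compression at all.

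This leaves the question of whether the exponential dependence belongs to the problem or only to the method. We show that it disappears when the weights are attached to candidate sites. When the $k$ weights are prescribed and only the locations are free, it is inherent, and the right bound is $2^{\Theta(k)}$.

**Portals for weighted facilities.** We compress the facilities instead of the points. We use a random hierarchical partition of $\mathbb R^d$ that depends on neither $P$ nor $C$. For any weighted set $C$, we select in each cell $Q$ a set $\Pi(Q)\subseteq C\cap Q$ of at most

$$m=O\big((\varepsilon^{-1}\log\varepsilon^{-1})^d\big)$$

*portals*, such that every point $p$ satisfies

$$\mathbf E\Big[\min_{Q\ni p}\nu_{\Pi(Q)}(p)\Big]\le(1+\varepsilon)\,\nu_C(p). \tag{1.1}$$

The number $m$ does not depend on $|C|$, on the weights, or on the depth of the hierarchy. No facility is added, moved or duplicated.

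**Further Results.** Throughout, $d$ is a constant and logarithms are to base 2. The number $\Delta\ge2$ bounds the ratio of any two nonzero distances in the input, and the ratio of any two weights. For rational input, $\log\Delta$ is at most proportional to the input length. Put

$$T=\exp\Big(O\big(m\log^2(\varepsilon^{-1}\log n)\big)\Big)\cdot\log^{O(1)}\Delta .$$

For fixed $\varepsilon$ this is $n^{o(1)}\log^{O(1)}\Delta$. The algorithms in P1–P3 are randomized, and their running times count real arithmetic operations, including floor and logarithm.

**P1** *Weighted $k$-median*: Given $P$, a set $F\subset\mathbb R^d$ of weighted candidates, and $k$, find $C\subseteq F$ with $|C|\le k$ that minimizes $\nu_C(P)$. We compute a $(1+\varepsilon)$-approximation in time $(n+|F|)\,T$ (Theorem 3.3). This is our main result.

**P2** *Dynamic weighted $k$-median*: Under insertions and deletions of points and candidates, we maintain a $(1+\varepsilon)$-approximation of the optimum, with an implicit solution, in time $T$ per update. The number $k$ may be given at query time (Corollary 3.4).

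**P3** *Prescribed weights*: Given $P$ and weights $W_1,\dots,W_k$, place one facility of each weight anywhere in $\mathbb R^d$ so as to minimize $\nu_C(P)$. We compute a $(1+\varepsilon)$-approximation in time $3^knT$. The time is polynomial if the weights have bounded ratio or take a bounded number of values (Theorem 3.5). Under the Exponential Time Hypothesis (ETH), no algorithm with dependence $2^{o(k)}$ achieves even the factor $2^n$, already on a line (Theorem 3.6).

**P4** *General metrics*: In every metric space, problem P1 has a deterministic polynomial-time $(12+\varepsilon)$-approximation. Its mean version, with $\mu$ in place of $\nu$, has a $(108+\varepsilon)$-approximation (Theorem 4.3).

Our approximation schemes apply only to sums of distances. For squared distances we obtain only P4, and the existence of a scheme for arbitrary $k$ remains open.

**Related Work.**

**P1** For equal weights, Arora, Raghavan and Rao [3] gave a polynomial-time scheme in the plane. The closest precursor of (1.1) is due to Kolliopoulos and Rao [18]. They made the number of portals constant, by adapting the dissection to the optimal solution and letting separated points switch facilities. We borrow the idea of switching.

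Later schemes use local search [7, 11], or move badly cut points to the centers of an approximate solution [5]; see [6] for almost optimal dependence on $\varepsilon$. These analyses rely on the triangle inequality, which weighted costs violate by an unbounded factor. For arbitrary costs, one can achieve the factor $1+\varepsilon$ with $O(k\log(n/\varepsilon))$ facilities [20]. We know of no previous polynomial-time scheme for P1. For linear facilities, the other subject of [9], none can be expected: even the number of lines needed to reach cost zero is NP-hard to approximate within any constant [21].

**P2** For equal weights, coresets can be maintained dynamically [15]. The problem must then still be solved on a coreset of at least $k$ points.

**P3** This is the problem for which the coresets of [9, 10, 12] were designed. Searching all $k$-tuples of such a coreset takes $2^{\Omega(k^2)}$ time in the worst case. The analogous minimax problem is non-uniform $k$-center. Chakrabarty, Goyal and Krishnaswamy [4] proved it inapproximable using widely separated scales, as we do in Theorem 3.6.

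**P4** We follow the Lagrangian method of Jain and Vazirani [17]. Pruning its solution along an order on the facilities is an idea of Shmoys, Swamy and Levi [19]. The new step is the rounding to $k$ facilities. We know of no previous constant-factor approximation for this problem.

**Why do so few portals suffice?** A point $p$ at distance $\delta$ from its facility is separated from it at scale $2^j$ with probability about $\delta/2^j$. Portals spaced $\rho2^j$ apart then cause an expected detour of $\rho\delta$ at *every* scale, and these errors add up.

Instead, look from $p$ in the direction away from the separating hyperplane. If there is a facility on that side, $p$ switches to it. The same facility works for that direction at all larger scales, so these errors decay geometrically. If there is none, then for a random direction the extreme facility is likely to be close to $p$, and we make it a portal.

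With weights, we apply this argument to the lightest nearby facilities. (That the lightest facility represents a cluster seen from afar is familiar from approximate Voronoi diagrams [13].) The argument starts again whenever a lighter weight class appears, but each new start is half as expensive as the previous one.

Section 2 constructs the portals. Section 3 uses them to solve P1–P3. Section 4, which is independent of the others, treats P4.

## 2 Portals for Weighted Facilities

We assume $d\ge2$ and $0<\varepsilon\le1/20$, and ignore events of probability zero.

### 2.1 Portals for a single grid

A *random grid of side $a$* is obtained as follows. Choose a uniformly random orthonormal basis $u_1,\dots,u_d$. For each $i$, take the hyperplanes orthogonal to $u_i$ at spacing $a$, with an independent uniform offset. The $2d$ vectors $\pm u_i$ are the *directions* of the grid.

Given the basis, one family of hyperplanes separates two points at distance $\delta$ with probability at most $\delta/a$. The whole grid separates them with probability at most $\sqrt d\,\delta/a$.

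Fix a point $p$ and a finite nonempty set $L\not\ni p$, and let $r=\operatorname{dist}(p,L)$. For a unit vector $\theta$, a point $x$ is *beyond* $p$ if $\langle x-p,\theta\rangle\ge0$. Let $s(\theta)$ be the distance from $p$ to the nearest point of $L$ beyond $p$, and let $s(\theta)=0$ if there is no such point. Write $\bar s$ for the average of $s(\theta)$ over the unit sphere.

**Lemma 2.1.** *Suppose that $L$ and a point $c$ lie within distance $R$ of $p$, and put $\delta=\|p-c\|$. Let $G$ be a random grid of side $a\ge2dR$. Call a point of $L$* accessible *if it lies in the cell of $p$, or is extreme in $L$ in one of the directions of $G$. Let $Y$ be the distance from $p$ to the nearest accessible point, and let $I$ be the indicator of the event that $G$ separates $p$ from $c$. Then*

$$\mathbf E[IY]\le\frac{4d\delta}{a}\Big(\bar s+\sqrt{drR}\Big).$$

*Proof.* If no point of $L$ is beyond $p$ in direction $\theta$, let $t(\theta)=\|x^*-p\|$, where $x^*\in L$ maximizes $\langle\cdot,\theta\rangle$. Otherwise let $t(\theta)=0$. We first show that, for uniform $\theta$ and $y>0$,

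$$\Pr[t(\theta)\ge y]\le dr/y. \tag{2.1}$$

Let $B$ be the unit ball, and let $K$ be the convex set $\{v\in B:\langle x-p,v\rangle\le0\text{ for all }x\in L\}$. Suppose that $t(\theta)\ge y$. Then $\theta\in K$. Comparing $x^*$ with the point of $L$ nearest to $p$ gives $-r\le\langle x^*-p,\theta\rangle<0$.

Hence the entire segment from $0$ to $\theta$ is within distance $r/y$ of the hyperplane $(x^*-p)^\perp$. This hyperplane misses the interior of $K$, so the segment is within distance $r/y$ of $\partial K$. By convexity, the points of $K$ within that distance of $\partial K$ have volume at most

$$\frac ry\operatorname{area}(\partial K)\le\frac ry\operatorname{area}(\partial B)=\frac{dr}{y}\operatorname{vol}(B).$$

This proves (2.1). Since $\min\{1,x\}\le\sqrt x$, we get $\mathbf E[t(\theta)]\le\int_0^R\sqrt{dr/y}\,dy=2\sqrt{drR}$.

Now fix the basis of $G$. Let $I_i$ indicate that the $i$th family separates $p$ from $c$, and choose $\theta=\pm u_i$ with $\langle p-c,\theta\rangle\ge0$. If no point of $L$ is beyond $p$, then $Y\le t(\theta)$.

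Otherwise, let $x$ be the nearest point beyond $p$. When $I_i=1$, the slab of the $i$th family that contains $p$ extends at least $a-\delta>R$ past $p$ in direction $\theta$, so it contains $x$. The other families are independent of $I_i$, and they separate $p$ from $x$ with probability at most $d\,s(\theta)/a$. If they do, then $Y\le R$, and if they do not, then $Y\le s(\theta)$.

In all cases, $\mathbf E[I_iY]\le(\delta/a)\big(2s(\theta)+t(\theta)\big)$. Sum over all $2d$ directions and average over the basis. □

### 2.2 The random hierarchy

Let $X$ be the finite set of all points and facilities under consideration. Scale it so that its smallest nonzero distance is $2$. Its diameter is then at most $2^J$, where $J=O(\log\Delta)$.

**Nodes.** For $j=J,\dots,1$, let $G_j$ be a random grid of side $a_j=2^{j-1}/\sqrt d$. These grids are independent, so each level has its own orientation. The root is $X$, and its level is $J$. The children of a node of level $j\ge1$ are its nonempty intersections with the cells of $G_j$, and they have level $j-1$.

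A node of level $j$ is determined by $G_{j+1},\dots,G_J$. It has diameter at most $2^j$ and at most $\gamma=(2\sqrt d+2)^d$ children. A leaf, of level $0$, occupies a single location. For two points at distance $\delta$,

$$\Pr[G_j\text{ separates them}]\le2d\delta/2^j. \tag{2.2}$$

**Blocks and classes.** Choose $\rho=\Theta(\varepsilon/\log\varepsilon^{-1})$ with $\rho\le1/2$ and $800d^2\rho\log(1/\rho)\le\varepsilon$. Fix nested axis-parallel grids $H_j$ of side $\rho2^j/\sqrt d$; these are not random.

For a set $C$ of facilities, the *blocks* of a level-$j$ node $Q$ are the nonempty intersections of $C\cap Q$ with the cells of $H_j$. Each block has diameter at most $\rho2^j$. The *class* of a facility $c$ is the number $2^{\lfloor\log W(c)\rfloor}$.

### 2.3 The construction of portals

A leaf that meets $C$ has one portal, its lightest facility. For the other nodes we use the following procedure. It is needed only in the analysis, where it is applied to an optimal solution.

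**Algorithm** PORTALS$(Q,C)$
**Input:** A node $Q$ of level $j\ge1$, and a set $C$ of weighted facilities.
**Output:** The portals $\Pi(Q)\subseteq C\cap Q$.

```
1  Π ← ∅
2  for each block A of Q
3     do add a lightest facility of A to Π
4        L ← the facilities of the smallest class in A
5        for each of the 2d directions θ of G_j
6           do add to Π a facility of L that is extreme in direction θ
7  return Π
```

**Observation 2.2.** *Every node has at most $m=(2d+1)(\sqrt d/\rho+2)^d$ portals.*

The algorithm of Section 3 knows the position of a portal only approximately. To allow for this, given $\eta\ge0$, we define

$$\operatorname{cost}_\eta(p)=\min\big\{W(c)\big(\|p-c\|+\eta2^j\big)\ :\ Q\ni p\text{ has level }j\ge1,\ c\in\Pi(Q)\big\}.$$

If $p$ coincides with a facility of $C$, we set $\operatorname{cost}_\eta(p)=0$ instead.

**Theorem 2.3.** *Let $P$ and $C$ be fixed before the grids are drawn.*

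*(i) For every $p\in P$, $\mathbf E[\operatorname{cost}_0(p)]\le(1+\varepsilon)\nu_C(p)$.*

*(ii) Suppose that $|C|\le n$, and put $\Lambda=\lceil\log(16dn^2)\rceil$ and $\eta=\rho/(\Lambda+1)$. Then, with probability at least $1/2$,*

$$\sum_{p\in P}\operatorname{cost}_\eta(p)\le(1+4\varepsilon)\,\nu_C(P).$$

*Proof.* We prove (ii) and obtain (i) along the way. Fix a point $p$ that coincides with no facility. We follow $p$ down the hierarchy, keeping a *current facility* $c$ in its node. At the root, $c$ attains $\nu_C(p)$.

Write $\delta=\|p-c\|$ and $W=W(c)$. We descend until we reach a node $Q$, of level $j$, whose grid $G_j$ separates $p$ from $c$. This happens before we reach a leaf, and necessarily $2^j\ge\delta$. Let $A$ be the block of $Q$ that contains $c$. We apply the first of the following rules whose condition holds.

**(a)** If $2^j>2^\Lambda\delta$, stop and charge $W\delta$.

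**(b)** If $\rho2^j\le\delta$, let $c'$ be the portal that Line 3 takes from $A$. Stop and charge $W(c')(\|p-c'\|+\eta2^j)$.

**(c)** Otherwise, let $L$ be the set of facilities of the smallest class in $A$. Let $c'$ be the nearest accessible facility of $L$, in the sense of Lemma 2.1 for $G_j$. If $c'$ lies in the same child as $p$, continue from that child with current facility $c'$. If not, we may take $c'$ to be a portal from Line 6; stop and charge $W(c')(\|p-c'\|+\eta2^j)$.

Let $Z_p$ be the final charge. We always have $Z_p\ge\nu_C(p)$. Unless rule (a) is used, we also have $Z_p\ge\operatorname{cost}_\eta(p)$.

*Claim.* Condition on $G_{i+1},\dots,G_J$, and start the descent at level $i$ with any facility $c$ in the node of $p$. Then the expected charge is at most $(1+\varepsilon)W\delta$.

We use induction on $i$; the case $i=0$ is vacuous. For $j\le i$, let $I_j$ indicate that $G_j$ separates $p$ from $c$. Let $A_j$ be the block containing $c$ in the level-$j$ node *of $c$*. This is defined whether or not $p$ is still in that node. Let $\omega_j$ be the smallest class in $A_j$, and let $L_j$ be the set of facilities of that class in $A_j$. All three objects are determined by the grids above level $j$.

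Call a level $j\le i$ *high* if $\rho2^j>\delta$. At a high level, $L_j$ and $c$ lie within distance $R_j=2\rho2^j$ of $p$, and $a_j\ge2dR_j$ by the choice of $\rho$. Define $r_j,s_j,\bar s_j,Y_j$ for $L_j$ and $G_j$ as in Section 2.1. Since $G_j$ is independent of the grids above it, Lemma 2.1 gives

$$\mathbf E[\omega_jI_jY_j]\le8d^{3/2}\delta\;\mathbf E\Big[\omega_j\,\frac{\bar s_j+\sqrt{dr_jR_j}}{2^j}\Big]. \tag{2.3}$$

Suppose that the first separation occurs at level $j$. Rule (b) charges at most $W(\delta+\rho2^j+\eta2^j)$. In rule (c) we have $W(c')<2\omega_j\le2W$. If that rule stops, it charges at most $2\omega_jY_j+2W\eta2^j$. If it continues, the induction hypothesis at level $j-1$ bounds the conditional expected charge by $(1+\varepsilon)2\omega_jY_j\le4\omega_jY_j$. Therefore the expected charge is at most

$$W\delta+\sum_{\delta\le2^j\le\delta/\rho}W\rho2^j\,\mathbf E[I_j]+\sum_{\delta\le2^j\le2^\Lambda\delta}2W\eta2^j\,\mathbf E[I_j]+4\sum_{j\text{ high}}\mathbf E[\omega_jI_jY_j]. \tag{2.4}$$

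By (2.2), the first sum is at most $2d\rho(\log(1/\rho)+1)W\delta$, and the second is at most $4d\eta(\Lambda+1)W\delta=4d\rho W\delta$. By (2.3) and Lemma 2.4 below, the last term is at most $704d^2\rho W\delta$. Their total is at most $\varepsilon W\delta$, which proves the claim.

If we take $\eta=0$ and omit rule (a), the second sum in (2.4) vanishes and the same argument proves (i).

For (ii), the claim gives $\mathbf E[Z_p-\nu_C(p)]\le\varepsilon\nu_C(p)$, and these differences are nonnegative. Put $Z_p=0$ for points that coincide with a facility. By Markov's inequality, $\sum_pZ_p\le(1+4\varepsilon)\nu_C(P)$ with probability at least $3/4$.

Each time a facility becomes current, (2.2) bounds the conditional probability that rule (a) is applied to it by $4d2^{-\Lambda}$. A point has at most $|C|\le n$ current facilities, because an abandoned facility has left its node. So rule (a) is used for some point with probability at most $4dn^22^{-\Lambda}\le1/4$. □

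It remains to bound the sum over the high levels. This bound does not depend on the number of levels, and it holds for every outcome of the grids.

**Lemma 2.4.** *In the notation of the preceding proof,*

$$\sum_{j\text{ high}}\omega_j\,\frac{\bar s_j+\sqrt{dr_jR_j}}{2^j}\le22\sqrt d\,\rho W .$$

*Proof.* The blocks are nested: $c\in A_{j-1}\subseteq A_j$. Hence $\omega_j\le\omega_{j-1}\le W$. Split the high levels into maximal *runs* of consecutive levels with the same value of $\omega_j$. Within a run, $L_{j-1}\subseteq L_j$.

Consider one run, with lowest level $j_0$. Throughout the run, $r_j\le r_{j_0}\le2\rho2^{j_0}$. So

$$\sum_j\frac{\sqrt{dr_jR_j}}{2^j}\le2\sqrt d\,\rho\sum_{j\ge j_0}2^{-(j-j_0)/2}\le7\sqrt d\,\rho .$$

Next fix a direction $\theta$. Let $j_\theta$ be the lowest level of the run at which $L_j$ has a point beyond $p$. Below this level, or everywhere if it does not exist, $s_j(\theta)=0$. From this level on, that point stays in $L_j$, so $s_j(\theta)\le2\rho2^{j_\theta}$. Thus $\sum_js_j(\theta)/2^j\le4\rho$. Averaging over $\theta$ gives $\sum_j\bar s_j/2^j\le4\rho$.

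A run of class $\omega$ therefore contributes at most $11\sqrt d\,\rho\,\omega$. The classes of the runs are distinct powers of two, none larger than $W$, so they sum to at most $2W$. □

## 3 Approximation Schemes for $P\subset\mathbb R^d$

We now solve P1 by dynamic programming on the hierarchy of $X=P\cup F$. Scale the weights so that the smallest is $1$. The optimum $\mathrm{OPT}$ is then either $0$ or in $[2,2n\Delta^2]$. We run the algorithm for every power of two $U\in[2,4n\Delta^2]$, and keep the answer of smallest computed value. Let $\eta$ be as in Theorem 2.3(ii).

### 3.1 Offers and states

A point may use the portals of all its ancestors, and these are too many to enumerate. We therefore round the portals. After $O(\log\log n)$ further levels, a rounded portal has nearly the same price throughout a node, and all such portals can be merged into one number.

**Offers.** Put $\beta_j=\eta2^j/3$. An *offer* of level $j\in\{1,\dots,J\}$ is a pair $o=(x,w)$. Here $x$ is a point of the lattice $(\beta_j/\sqrt d)\mathbb Z^d$, and $w$ is an integer power of $1+\varepsilon$ with

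$$\varepsilon U/(n2^j)\le w\le U/\beta_j. \tag{3.1}$$

The *price* of $o$ at a point $p$ is $\pi_o(p)=w(\|p-x\|+2\beta_j)$. A facility $c$ *honors* $o$ if $W(c)\le w$ and $\|c-x\|\le2\beta_j$. In that case $W(c)\|p-c\|\le\pi_o(p)$ for every $p$.

Fix a point $z_Q$ in each node $Q$. An offer $(x,w)$ of level $i$ is *near* $Q$ if $\|x-z_Q\|\le2^{i+1}$. Let $h=\lceil\log(3/(\varepsilon\eta))\rceil$, so that

$$2^j\le\varepsilon\beta_{j+h}. \tag{3.2}$$

**States.** A *state* of a level-$j$ node $Q$ is a tuple $\sigma=(O,D,b,\tau)$, where:

- $O$ is a set of offers near $Q$, with levels in $\{j+1,\dots,j+h\}$ and at most $m$ of each level.
- $D\subseteq O$ is the set of *debts*.
- $b$ is $\infty$ or a power of $1+\varepsilon$ in $[\varepsilon\eta U/(2n),\,13U/\eta]$.
- $\tau$ is $\infty$ or the weight of some offer.

A set $S\subseteq F\cap Q$ *fulfills* $\sigma$ if every debt is honored by a member of $S$ and, when $\tau<\infty$, some member of $S$ has weight at most $\tau$. The *$\sigma$-cost* of $S$ is

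$$\sum_{p\in P\cap Q}\min\Big\{\nu_S(p),\ \min_{o\in O}\pi_o(p),\ b\Big\},$$

where an empty minimum is $\infty$.

### 3.2 The construction of the tables

For each node and state we compute, bottom-up, a table of entries $(\ell,v)$, consisting of a number of facilities and a value. As in [5], we round the values and keep the numbers exact.

To *prune* a table, round each positive value up to a power of $1+\varepsilon/(\gamma J)$. Then discard the values above $2U$, and keep only the smallest $\ell$ for each remaining value.

**Algorithm** TABLE$(Q,\sigma)$
**Input:** A node $Q$ of level $j$, a state $\sigma=(O,D,b,\tau)$, and the tables of the children of $Q$.
**Output:** A table of entries $(\ell,v)$, each with pointers to the entries that produced it.

```
1   if j = 0
2      then return the pairs (|S|, σ-cost of S) for those of the sets
              S = ∅ and S = {lightest candidate in Q} that fulfill σ
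3   for each offer o = (x,w) in O of level j+h        (* retire o *)
4      do b ← min{b, π_o(z_Q) + w·2^j rounded up to a power of 1+ε}
5         if o ∈ D
6            then if ‖z_Q − x‖ + 2^j > 2β_{j+h} then return ∅
7                 τ ← min{τ, w}
8         remove o from O and from D
9   for each set O' of at most m offers of level j near Q, and each way
        of handing every member of D ∪ O', and τ, to one child
10     do give each child the tuple
              (O ∪ O', the offers handed to it, b, τ if handed to it, else ∞)
11        if all these tuples are states
12           then form all sums of one entry from each child's table,
                  adding one child at a time and pruning after each
13  return the pruned union of the results of Line 12
```

At the root we use the state $(\emptyset,\emptyset,\infty,\infty)$. We take an entry of least value among those with $\ell\le k$, and follow the pointers to recover a set of facilities.

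**Lemma 3.1.** *Each entry $(\ell,v)$ of* TABLE$(Q,\sigma)$ *represents a set of $\ell$ candidates that fulfills $\sigma$ and has $\sigma$-cost at most $v$.*

*Proof.* This is clear at a leaf. At any other node, let $S$ be the union of the sets represented by the children's entries. By induction, $S$ honors the debts that were handed down and all of $O'$. If $\tau$ is finite after Line 8, then $S$ also contains a facility of weight at most $\tau$. By Lines 6–7, this facility honors every retired debt. So $S$ fulfills $\sigma$.

The price of an offer in $O'$ at $p$ is at least $\nu_S(p)$. The new value considered in Line 4 is at least $\pi_o(p)$ for every $p\in Q$. Hence the $\sigma$-cost of $S$ is at most the sum of the children's costs. □

**Lemma 3.2.** *Suppose that $\mathrm{OPT}\le U<2\,\mathrm{OPT}$. With probability at least $1/2$, the root has an entry with $\ell\le k$ and $v\le(1+O(\varepsilon))\mathrm{OPT}$.*

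*Proof.* Let $C$ be an optimal solution with $|C|\le\min\{k,n\}$, and assume the event of Theorem 2.3(ii). For each point $p$ with $\operatorname{cost}_\eta(p)>0$, choose a node $Q$, of level $j$, and a portal $c\in\Pi(Q)$ that attain this cost.

To this portal we attach an offer $o=(x,w)$ of level $j$. Here $x$ is the lattice point nearest to $c$, so $\|c-x\|\le\beta_j$. The weight $w$ is $\max\{W(c),\varepsilon U/(n2^j)\}$, rounded up to a power of $1+\varepsilon$. Since $\|p-c\|\le2^j$,

$$\pi_o(p)\le w\big(\|p-c\|+\eta2^j\big)\le(1+\varepsilon)\big(\operatorname{cost}_\eta(p)+2\varepsilon U/n\big).$$

These prices sum to at most $(1+\varepsilon)(1+8\varepsilon)\mathrm{OPT}\le2U$. Because $\pi_o(p)\ge2w\beta_j$, the upper bound in (3.1) holds.

Consider the following choices in Line 9. At each node, $O'$ consists of the offers attached to its portals. Each debt is handed to the child that contains its portal, and $\tau$ follows the portal whose offer set its current value. Each leaf that meets $C$ opens its lightest candidate.

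An offer created at $Q$ is near every descendant of $Q$, so Line 10 produces states. The test in Line 6 never rejects: the portal of the debt lies in the current node, and so by (3.2)

$$\|z_Q-x\|+2^j\le\beta_{j+h}+2\cdot2^j\le2\beta_{j+h}.$$

Each leaf fulfills its state, and at most $|C|\le k$ facilities are opened.

If the offer $o$ of a point $p$ is retired at a node $Q\ni p$ of level $j$, then (3.2) gives

$$\pi_o(z_Q)+w2^j\le\pi_o(p)+2w2^j\le(1+\varepsilon)\pi_o(p).$$

After the rounding in Line 4, the point $p$ therefore pays at most $(1+\varepsilon)^2\pi_o(p)$ at its leaf. A point that coincides with a facility of $C$ pays nothing.

On the way to the root a value is rounded at most $\gamma J$ times, which costs a factor of at most $e^\varepsilon$. The final value is thus at most $e^\varepsilon(1+\varepsilon)^3(1+8\varepsilon)\mathrm{OPT}<2U$. Consequently, each pruning retains an entry that is at least as good, in both coordinates, as the one given by these choices. □

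If $\mathrm{OPT}=0$, the same choices with no offers give an entry of value $0$, for every $U$.

**Theorem 3.3.** *Let $P$ be a multiset of $n$ points and $F$ a set of weighted candidates in $\mathbb R^d$, and let $k\ge1$ be arbitrary. In time $(n+|F|)\,T$ one can compute a set $C\subseteq F$ with $|C|\le k$ such that, with probability at least $1-1/n$,*

$$\nu_C(P)\le(1+\varepsilon)\min_{C'\subseteq F,\ |C'|\le k}\nu_{C'}(P).$$

*Proof.* Rescale $\varepsilon$ by a constant, and keep the smallest value found over $\lceil\log n\rceil$ independent hierarchies. Correctness follows from Lemmas 3.1 and 3.2.

The number of offers of one level near a node is

$$M=O\big(\eta^{-d}\varepsilon^{-1}\log(n/(\varepsilon\eta))\big)=(\varepsilon^{-1}\log n)^{O(1)}.$$

So there are at most $(2M+1)^{mh}$ choices for $(O,D)$, where $h=O(\log(\varepsilon^{-1}\log n))$. Line 9 has at most $(M+1)^m\gamma^{m(h+1)+1}$ choices.

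Every price is at least $2\varepsilon\eta U/(3n)$, and so is every positive value in a table. Hence the length of a table is $(\varepsilon^{-1}\log(n\Delta))^{O(1)}$. The same bound holds for the number of choices of $b$, $\tau$ and $U$. Each node therefore takes time $T$. There are at most $(n+|F|)(J+1)$ nodes, and the factor $J+1$ is absorbed in $T$. □

### 3.3 Applications

**Corollary 3.4.** *Suppose that at most $n$ points and $n$ candidates are present at any time, all in $\{1,\dots,\Delta\}^d$, with weights in $[1,\Delta]$. Insertions and deletions of either kind can be processed in time $T$. Given $k$, a $(1+\varepsilon)$-approximation of the optimum can be returned in time $T$, and a solution of at most that cost can be listed in $O(k\log\Delta)$ further time. If the operations are independent of the random choices, each answer is correct with probability at least $1-1/n$.*

*Proof.* The grids do not depend on the input, so we draw them once. The tables of a node depend only on $z_Q$ and on the tables of its children. Those of a leaf depend only on its location, its number of points and its lightest candidate. An update therefore requires recomputing one path from a leaf to the root. To list a solution, follow only the pointers to entries with $\ell>0$. □

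Theorem 2.3 leaves the set of facilities unchanged. We can therefore respect a separate budget for each weight.

**Theorem 3.5.** *Suppose that the prescribed weights in P3 take $q$ distinct values, with multiplicities $k_1,\dots,k_q$. With probability at least $1-1/n$, a $(1+\varepsilon)$-approximate placement can be computed in time $KnT$, where*

$$K=\prod_{i=1}^q\binom{k_i+2}{2}\le\min\{3^k,(k+1)^{2q}\}.$$

*If the ratio of any two weights is at most $\kappa$, one may replace $q$ by $O(1+\varepsilon^{-1}\log\kappa)$ in the last bound.*

*Proof.* We discretize with exponential grids, as in [14]. Scale $P$ so that its smallest nonzero distance is $2$. The *sites* are the points of $P$ together with the following lattice points. For each $p\in P$ and each power of two $r\in[\varepsilon,4\Delta]$, take the points of $(\varepsilon r/\sqrt d)\mathbb Z^d$ that are within distance $2r$ of $p$ and at distance at least $\varepsilon/2$ from $P$. There are $O(n\varepsilon^{-d}\log(\Delta/\varepsilon))$ sites, and the ratio of any two nonzero distances between them is $O(\Delta/\varepsilon^2)$.

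Some optimal placement lies in the convex hull of $P$. Consider one of its facilities, at distance $r_0$ from $P$. If $r_0\ge\varepsilon$, there is a site within distance $\varepsilon r_0$, and we move the facility there. Otherwise we move it to the nearest point of $P$. In both cases, no distance to a point of $P$ grows by more than a factor $1+\varepsilon$.

Put one candidate of each weight at each site. Run TABLE with $\ell$ replaced by a vector of counts, bounded by $(k_1,\dots,k_q)$, and keep the least value for each vector. A leaf now opens either nothing or any one of its candidates. In the proof of Lemma 3.2, it opens the lightest facility that $C$ has there. Both lemmas are otherwise unchanged. Combining two tables involves $K$ pairs of vectors. Unused weights are placed arbitrarily.

For the last statement, first round the weights up to powers of $1+\varepsilon$. □

The next theorem shows that the factor $3^k$ cannot be replaced by $2^{o(k)}$. It extends to randomized algorithms under the randomized form of ETH.

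**Theorem 3.6.** *Problem P3 is NP-hard to approximate within a factor $2^n$, even when $P$ lies on a line. Under ETH, no algorithm achieves this factor in time $2^{o(k)}$ times a polynomial in the input length.*

*Proof.* We reduce from Exact Cover by 3-Sets, with universe $\{1,\dots,3t\}$ and $N\ge t$ sets. The standard reduction from 3SAT has linear size [8]. By the sparsification lemma [16], ETH therefore excludes time $2^{o(N)}$.

Put $q=6t+1$ and $R=133N\cdot2^{12N}$. The *ranks* of a set are the six numbers $e$ and $q-e$, for its elements $e$. They sum to $3q$.

If $\ell$ is the $u$th rank of the $i$th set, we create a *pair* of points $y$ and $y+R^\ell$, where $y=2iR^{q+1}+2uR^q$. The six pairs of a set form a *group*, of diameter at most $11R^q$. Different pairs are at least $R^q$ apart, and different groups are at least $R^{q+1}$ apart.

A facility of *rank* $\ell$ has weight $R^{-\ell}$. We prescribe one facility of each rank $1,\dots,6t$, and $N-t$ facilities of rank $q$. Thus $n=12N$ and $k\le6N$.

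If there is an exact cover, its sets use each rank $1,\dots,6t$ exactly once. Serve each of their pairs by the facility of the same rank, and serve each other group by a facility of rank $q$. The cost is at most $132N<R/2^n$.

Conversely, suppose that some placement costs less than $R$. Then no facility of rank $\ell$ serves two points that are $R^{\ell+1}$ or more apart. So a facility of rank $q$ serves points of at most one group, and any other facility serves points of at most one pair.

At least $t$ groups, containing at least $6t$ pairs, get no service from rank $q$. Only $6t$ other facilities exist. Hence there are exactly $t$ such groups, and each of their pairs is served entirely by its own facility. The rank of that facility is at least the rank of the pair.

The ranks of these pairs sum to $3qt$, and so do the ranks $1,\dots,6t$ of the facilities. So equality holds for every pair. Each rank thus occurs exactly once, and the $t$ sets form an exact cover. □

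## 4 Weighted Facilities in General Metrics

Let $P$ and $F$ lie in any metric space, and let $z\in\{1,2\}$. Put $\phi(p,c)=(W(c)\operatorname{dist}(p,c))^z$. For $S\subseteq F$, put $\phi(p,S)=\min_{c\in S}\phi(p,c)$ and $\phi(S)=\sum_p\phi(p,S)$. Let $\mathrm{OPT}$ be the minimum of $\phi(S)$ over $|S|\le k$. We assume $k<|F|$ and $\mathrm{OPT}>0$, since the other cases are easy to recognize and solve.

The triangle inequality survives in one direction. With $\chi=3^{z-1}$, all points $p,p'$ satisfy

$$W(c')\le W(c)\quad\Longrightarrow\quad\phi(p,c')\le\chi\big(\phi(p,c)+\phi(p',c)+\phi(p',c')\big). \tag{4.1}$$

**Lemma 4.1.** *For every $\lambda\ge0$, one can compute in polynomial time a set $S_\lambda\subseteq F$ with*

$$\phi(S_\lambda)\le3^z\big(\mathrm{OPT}+\lambda(k-|S_\lambda|)\big).$$

*Moreover, $S_0=F$.*

*Proof.* Run the dual ascent of [17]. Each point $p$ has a budget $\alpha_p$ that grows from zero at unit rate, and it *pays* $\max\{0,\alpha_p-\phi(p,c)\}$ to each candidate $c$. A candidate becomes *tight* when its payments reach $\lambda$. The budget of $p$ stops growing as soon as $\alpha_p\ge\phi(p,c)$ for some tight $c$, which we call the *witness* of $p$. No candidate receives more than $\lambda$, so $\sum_p\alpha_p\le\mathrm{OPT}+\lambda k$.

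Scan the tight candidates by increasing weight. Keep a candidate unless some point pays a positive amount both to it and to one already kept. Let $S_\lambda$ be the set kept. For $\lambda=0$ all candidates are tight and nobody pays, so $S_0=F$.

Each point pays at most one member of $S_\lambda$. Thus the budgets of the points that pay such a member sum to $\lambda|S_\lambda|$ plus their costs to those members.

Let $p$ be any other point, with witness $c$. If $c$ is kept, then $\phi(p,S_\lambda)\le\alpha_p$. Otherwise some $p'$ pays both $c$ and a kept $c'$ with $W(c')\le W(c)$. The budget of $p'$ had stopped by the time $c$ became tight, so $\alpha_{p'}\le\alpha_p$. By (4.1), $\phi(p,c')\le3^z\alpha_p$. Altogether, $\phi(S_\lambda)\le3^z\big(\sum_p\alpha_p-\lambda|S_\lambda|\big)$. □

To combine two such sets we need a fact about forests. We write $N(Z)$ for the set of neighbors of a vertex set $Z$.

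**Lemma 4.2.** *In a forest with bipartition $(A,B)$, one can find in polynomial time at least $(|B|-|A|)/2$ disjoint sets $Z\subseteq B$ with $|N(Z)|<|Z|$.*

*Proof.* For $Y\subseteq B$, let $\operatorname{def}(Y)$ be the number of vertices of $Y$ missed by a maximum matching from $Y$ into $A$. Then $\operatorname{def}(B)\ge|B|-|A|$. We find $\operatorname{def}(B)/2$ sets by induction, and may assume that $\operatorname{def}(B)\ge1$.

Root every tree, and let $B_v$ be the part of $B$ in the subtree of $v$. Choose a deepest vertex $v$ with $\operatorname{def}(B_v)\ge1$.

If $v\in B$, put $Y=B_v$. The sets $B_u$, for the children $u$ of $v$, can be matched separately, so $\operatorname{def}(Y)=1$.

If $v\in A$, then at least two children $u$ have a set $B_u$ that cannot be fully matched without $v$. Let $Y$ be the union of two such sets. Again $\operatorname{def}(Y)=1$.

In both cases, $N(Y)$ and $N(B\setminus Y)$ share at most one vertex. Hence $\operatorname{def}(B\setminus Y)\ge\operatorname{def}(B)-2$. By Hall's theorem, $Y$ contains a set $Z$ with $|N(Z)|<|Z|$. Output $Z$, delete $Y$, and continue. □

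**Theorem 4.3.** *In every metric space, one can compute in polynomial time a set $S\subseteq F$ with $|S|\le k$ and $\phi(S)\le(1+\varepsilon)\,4\cdot3^{2z-1}\,\mathrm{OPT}$.*

*Proof.* By Lemma 4.1, $|S_0|>k$, and $|S_\lambda|\le k$ whenever $\lambda>\mathrm{OPT}$. Bisection yields $A=S_{\lambda_A}$ and $B=S_{\lambda_B}$ with $|A|\le k<|B|$. We continue until $\lambda_A-\lambda_B$ is at most $\varepsilon/k$ times the smallest positive value of $\phi(p,c)$, and hence at most $\varepsilon\,\mathrm{OPT}/k$.

Choose $a,b\ge0$ with $a+b=1$ and $a|A|+b|B|=k$. Averaging the two bounds of Lemma 4.1 gives

$$\Phi:=a\,\phi(A)+b\,\phi(B)\le3^z(1+\varepsilon)\mathrm{OPT}.$$

If $a>1/4$, we return $A$, which costs at most $4\Phi$. Assume from now on that $a\le1/4$.

Treat $A$ and $B$ as disjoint, and order their union by weight, breaking ties arbitrarily. Each point $p$ has a best facility in $A$ and a best facility in $B$. Call the heavier of the two its *tail* and the lighter its *head*, and put $\psi_p=\phi(p,A)+\phi(p,B)$.

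For each facility $c$ that is a tail, choose a point with tail $c$ whose value $\psi$ is smallest, and join $c$ to the head of that point. Each facility chooses at most one edge, and this edge leads to an earlier facility in the order. We thus obtain a forest with bipartition $(A,B)$.

Every vertex cover $S$ of this forest satisfies

$$\phi(p,S)\le2\chi\psi_p\qquad\text{for all }p\in P. \tag{4.2}$$

This is clear if $S$ contains the tail $c$ of $p$. Otherwise $S$ contains the head of the point $p'$ chosen for $c$. By (4.1), that facility serves $p$ at cost at most $\chi(\psi_p+\psi_{p'})\le2\chi\psi_p$.

Let $t=|B|-k=a(|B|-|A|)$, and apply Lemma 4.2. The *load* of one of the resulting sets is the sum of $\psi_p$ over the points whose best facility in $B$ belongs to it. Let $Z$ be the union of the $t$ sets of smallest load. Since there are at least $(|B|-|A|)/2$ sets, the load of $Z$ is at most $2a(\phi(A)+\phi(B))$.

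We return $S=(B\setminus Z)\cup N(Z)$. This is a vertex cover of size at most $|B|-t=k$. By (4.2),

$$\phi(S)\le\phi(B)+4\chi a\big(\phi(A)+\phi(B)\big)\le4\chi\Phi,$$

where the last step uses $1+4\chi a\le4\chi b$ for $a\le1/4$. □
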